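# RANK-EXPANDED DATA AUGMENTATION FOR A CUMULATIVE PROBIT MODEL WITH ANY NUMBER OF CATEGORIES

Claude

*Autonomous unpublished manuscript*

Data augmentation for a cumulative probit model moves the cutpoints very slowly, and parameter expansion by a scale factor repairs only one direction. We expand instead by two infinite-dimensional groups of monotone maps. The cutpoints have the ordered standard normal prior, and the regression coefficients have a centered normal prior. For fixed coefficients whose linear predictors are bounded by $B\ge1$, the new cutpoint update contracts relative entropy at a rate of at least a universal constant times $B^{-2}$. This holds for every sample size $n$, every number of categories $c$ and every data set. One update takes $O((n+c)\log(n+c))$ expected operations on real numbers. For the full posterior we obtain, up to a universal constant, the entropy contraction bound known for binary probit regression. With bounded covariates of fixed dimension and data generated from the Bayesian model, the procedure is locally consistent however fast $c$ grows with $n$.

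*Key words and phrases*: Bayesian inference, entropy contraction, Markov chain Monte Carlo, ordinal regression, parameter expansion.

## 1. Introduction

The cumulative probit model (Aitchison and Silvey (1957), McCullagh (1980)) relates an ordinal response $y\in\{1,\dots,c\}$ to a covariate $x\in\mathbb R^p$ through

$$P(y\le j\mid x)=\Phi(\alpha_j+\beta^tx),\qquad 0=\alpha_1<\alpha_2<\dots<\alpha_{c-1}<\alpha_c=\infty. \tag{1.1}$$

The unknown $\theta=(\alpha,\beta)$ consists of the cutpoints $\alpha=(\alpha_2,\dots,\alpha_{c-1})$ and the coefficients $\beta$. On a rating scale $c$ is small. For counts or rounded measurements it can be comparable to the sample size $n$, or larger (Hoff and Basu (2026)).

The standard tool for the posterior distribution is the data-augmentation (DA) procedure of Albert and Chib (1993). Its weak point is the cutpoints. Each is trapped between two neighboring latent variables, so it moves by about $n^{-1}$ while its posterior spread is about $n^{-1/2}$.

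Several remedies exist. Cowles (1996) added a Metropolis step with a tuned proposal. Liu and Sabatti (2000) rescaled all variables by a common factor, a form of the parameter-expanded (PX-DA) procedure of Liu and Wu (1999). Kamatani (2014b) showed that rescaling leaves the chain locally degenerate once there are several cutpoints. Kamatani (2014c) therefore mixed Metropolis-corrected rescalings, each holding one cutpoint fixed. For fixed $c$ he proved local non-degeneracy, which excludes freezing but gives no convergence rate. For the related rank likelihood, Kalaitzis and Silva (2013) proposed Hamiltonian dynamics.

The theory is much more complete for binary data, where there is no unknown cutpoint (Qin and Hobert (2019), Lee and Zhang (2024), Ascolani and Zanella (2025)). Let $X$ be the design matrix and let $\beta$ have prior $N(0,Q^{-1})$. The last of these papers shows that DA reduces relative entropy by a constant factor in $O(1+\lambda)$ iterations, where

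$$\lambda=\lambda_{\max}(XQ^{-1}X^t).$$

It also shows that this order cannot be improved in general, except by a logarithm.

Our aim is to obtain the same guarantee for any number of categories, with cheap iterations and no tuning. We propose the rank-expanded data-augmentation (RX-DA) procedure. It cuts the latent line into cells by one of two interlaced grids. It then redraws the cutpoints and latent variables together, retaining only their order and their cells. As in Kamatani (2014c), the prior of $\alpha$ is the ordered standard normal distribution. Write $B=\max\{1,\lceil\max_i|\beta^tx^i|\rceil\}$. For every $n$, every $c\ge3$ and every data set we prove the following.

- For fixed $\beta$, the cutpoint update contracts relative entropy by the factor $1-2^{-16}B^{-2}$. From any starting point it reaches total variation error $\delta$ in $O(B^2\log((n+c)B/\delta))$ steps (Theorem 3.1).
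- Each step can be carried out exactly in $O((n+c)\log(n+c))$ expected operations on real numbers (Theorem 4.1).
- The full procedure uses at most $B^2$ such steps per iteration and contracts relative entropy by the factor $1-2^{-19}/(1+\lambda)$. Its spectral gap has the exact order $1/(1+\Lambda)$, where $\Lambda\le\lambda$ is defined like $\lambda$ with the posterior covariance of $\beta$ in place of $Q^{-1}$ (Theorem 3.2).

Local consistency in the sense of Kamatani (2014a) follows in the asymptotic setting of Kamatani (2014c), now for an arbitrary sequence $c=c_n$. To our knowledge, no earlier procedure for (1.1) has a convergence bound that is uniform in $c$ at a cost per iteration nearly linear in $n+c$.

Our proofs build on Ascolani *et al.* (2024), who bound the entropy after a Gibbs update by splitting a triangular transport map among blocks of coordinates. Such a splitting does not respect order constraints between the blocks. We split the map according to position on the latent line, and we use a second transport argument to control the information in the ranks.

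Section 2 develops the entropy inequalities. Section 3 constructs and analyzes the RX-DA procedure. Section 4 treats its implementation, and Section 5 discusses the limits of the results. The letter $C$ denotes universal constants.

## 2. Some properties of relative entropy

### 2.1. Data augmentation and triangular maps

Fix a probability measure $\pi$. We write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\pi$, or to the appropriate marginal of $\pi$. For a statistic $Y$, we write $\mathrm{KL}_Y(\nu)$ for the relative entropy between the laws of $Y$ under $\nu$ and $\pi$. By the chain rule, $\mathrm{KL}(\nu)-\mathrm{KL}_Y(\nu)$ is the $\nu$-average of the relative entropies of the conditional laws given $Y$. We call $\nu$ *regular* if $d\nu/d\pi$ is bounded away from $0$ and $\infty$.

Given two statistics $\theta$ and $Y$, the DA kernel $P_Y$ draws $Y$ given $\theta$ and then $\theta$ given $Y$. It is reversible and positive. If $\nu$ is a law of $\theta$, let $\tilde\nu$ be its extension by the conditional law of $\pi$ given $\theta$. Then

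$$\mathrm{KL}(\tilde\nu)=\mathrm{KL}(\nu),\qquad \mathrm{KL}(\nu P_Y)\le \mathrm{KL}_Y(\tilde\nu),\qquad \langle f,(I-P_Y)f\rangle=E\operatorname{Var}(f\mid Y) \tag{2.1}$$

for square integrable functions $f$ of $\theta$. The spectral gap of a reversible kernel $P$ is $\operatorname{gap}(P)=\inf_f\langle f,(I-P)f\rangle/\operatorname{Var}f$.

**LEMMA 2.1** (Reduction to regular measures). *Suppose that $\mathrm{KL}_{Y_0}(\nu)+\mathrm{KL}_{Y_1}(\nu)\le\kappa\,\mathrm{KL}(\nu)$ for every regular $\nu$ whose density is a function of $\theta$. Then the same holds without regularity. Moreover, for every square integrable function $f$ of $\theta$,*

$$\operatorname{Var}E[f\mid Y_0]+\operatorname{Var}E[f\mid Y_1]\le\kappa\operatorname{Var}f.$$

PROOF. Truncate the density to $[1/j,j]$ and normalize it. As $j\to\infty$, the measures converge in total variation and their entropies converge. The left side is lower semicontinuous, so the first claim follows. For the second, take $\nu=(1+tf)\pi$ with $f$ bounded and centered, and compare the terms of order $t^2$. Bounded functions are dense in $L^2$. $\square$

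Now let $\pi$ have a log-concave density $e^{-W}$ that is positive exactly on an open convex set $D\subset\mathbb R^d$. We call a Borel map $S:D\to D$ *triangular* if each $S_k$ depends only on $w_1,\dots,w_k$ and is locally Lipschitz in $w_k$, with $\partial_kS_k>0$ for almost every $w_k$. For a regular $\nu=f\pi$, put

$$r_S=\log f+W\circ S-W-\sum_{k=1}^d\log\partial_kS_k. \tag{2.2}$$

The next lemma records standard facts; see Bogachev *et al.* (2005).

**LEMMA 2.2** (Triangular maps). *Let $\nu$ be regular, and write $S_\#\nu$ for its image under $S$.*

(i) *If $S$ is triangular, then $r_S=\log(dS_\#\nu/d\pi)\circ S$ almost everywhere. If also $Y\circ S=Y$, then $\mathrm{KL}_Y(\nu)\le E_\nu r_S$.*

(ii) *There is a triangular $T$ with $T_\#\nu=\pi$, and hence $r_T=0$.*

PROOF. The map $S$ is injective. Substituting one variable at a time shows that $S_\#\nu$ has Lebesgue density $f(w)e^{-W(w)}/\prod_k\partial_kS_k(w)$ at $S(w)$. Thus $E_\nu r_S=\mathrm{KL}(S_\#\nu)$, and in particular the negative part of $r_S$ is integrable. Since $\mathrm{KL}_Y(\nu)=\mathrm{KL}_Y(S_\#\nu)$, we obtain (i).

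For (ii), take the Knothe–Rosenblatt map, which matches successive conditional quantiles. The marginal densities of $\pi$ are log-concave, so they are continuous and positive on the projections of $D$. Under both $\pi$ and $\nu$, the density of $w_k$ given $w_1,\dots,w_{k-1}$ is therefore locally bounded away from $0$ and $\infty$ on its open interval of support. Hence $T_k$ is locally bi-Lipschitz in $w_k$. $\square$

### 2.2. Two interlaced grids

Let $B\ge1$ be an integer and $h=1/(32B)$. For $g=0,1$, define

$$\Gamma_g=\{jh:\ 1\le j\le416B^2+1,\ j\equiv g \pmod 2\}.$$

The grid $\Gamma_g$ divides $(0,\infty)$ into *cells*, with each grid point assigned to the cell on its left. The bounded cells have length $h$ or $2h$ and lie in $(0,14B)$. The last cell is a half-line starting at $13B$ or $13B+h$. For $w\in(0,\infty)^N$, let $L_g(w)$ list the cells that contain $w_1,\dots,w_N$.

An *order cone* is a nonempty subset of $(0,\infty)^N$ defined by any collection of constraints $w_k<w_l$.

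**PROPOSITION 2.1** (Entropy inequality for two grids). *Let $\pi$ be $N(\mu,I_N)$ restricted to an order cone $D$, where $|\mu_k|\le B$ for all $k$. Then, for every $\nu$,*

$$\mathrm{KL}_{L_0}(\nu)+\mathrm{KL}_{L_1}(\nu)\le(2-\epsilon)\,\mathrm{KL}(\nu),\qquad \epsilon=h^2/16=2^{-14}B^{-2}.$$

PROOF. By Lemma 2.1 we may assume that $\nu=f\pi$ is regular. Take $T$ from Lemma 2.2. We split a small part of $T$ into two maps, each preserving one of $L_0,L_1$.

Let $\chi_0(jh)$ equal $0$ for even $j$ and $1$ for odd $j$, where $0\le j\le416B^2+1$. Extend $\chi_0$ linearly between these points and as a constant beyond them. Put $\chi_1=1-\chi_0$. Then $\chi_g$ vanishes on $\Gamma_g$, and $|\chi_g'|\le1/h$. With $A=14B$, let

$$\sigma(u)=u\quad(u\le A),\qquad \sigma(u)=2A-A^2/u\quad(u>A).$$

This is a $C^1$ function with $0<\sigma'\le1$, $\sigma(u)\le\min\{u,2A\}$ and $|\sigma(u)|\le|u|$. Define

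$$F_g(t,v)=t+\epsilon\chi_g(t)\sigma(v-t)\quad(t,v>0),\qquad S^g_k(w)=F_g(w_k,T_k(w)).$$

If $\chi_g'(t)\ne0$, then $t<A$ and so $|\sigma(v-t)|\le2A$. Therefore $\delta_g:=\epsilon\chi_g'(t)\sigma(v-t)$ satisfies

$$|\delta_g|\le 2A\epsilon/h<1/4,\qquad |\delta_g|\le\epsilon|v-t|/h,\qquad \delta_0+\delta_1=0. \tag{2.3}$$

It follows that $F_g$ is strictly increasing in $t$ and nondecreasing in $v$. Also $F_g(t,v)\ge(1-\epsilon)t>0$. Since $w$ and $T(w)$ satisfy the same order constraints, $S^g$ maps $D$ into $D$. Since $F_g(t,v)=t$ for $t\in\Gamma_g$, we have $L_g\circ S^g=L_g$.

Fix $k$ and write $u=T_k-w_k$, $J=\partial_kT_k$ and $\chi_g=\chi_g(w_k)$. Almost everywhere,

$$\partial_kS_k^g=1+\delta_g+\epsilon\chi_g\sigma'(u)(J-1)\ge(1-\epsilon\chi_g)\Big(1+\frac{\delta_g}{1-\epsilon\chi_g}\Big)+\epsilon\chi_g\,\sigma'(u)J>0.$$

Thus $S^g$ is triangular. By concavity of the logarithm and the bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

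$$\log\partial_kS_k^g\ge\delta_g-2\delta_g^2+\epsilon\chi_g\log(\sigma'(u)J).$$

On summing over $g$, the terms linear in $\delta_g$ cancel. By (2.3) and $\epsilon=h^2/16$,

$$\sum_g\log\partial_kS_k^g\ge\epsilon\log J+\epsilon\log\sigma'(u)-\epsilon u^2/4. \tag{2.4}$$

Next put $\psi(t)=(t-\mu_k)^2/2$. Using $w_k-\mu_k\ge-B$ and $\sigma(u)\le u$, we obtain

$$\begin{aligned}\sum_g\{\psi(S_k^g)-\psi(w_k)\}&\le\epsilon(w_k-\mu_k)\sigma(u)+\epsilon^2u^2/2\\&\le\epsilon\{\psi(T_k)-\psi(w_k)\}-\epsilon u^2/2+\epsilon B\{u-\sigma(u)\}+\epsilon u^2/8.\end{aligned} \tag{2.5}$$

The quantity $B\{u-\sigma(u)\}-\log\sigma'(u)$ vanishes for $u\le A$. For $u>A$ it is at most $Bu+2u/A\le u^2/8$. So when (2.4) is subtracted from (2.5), the error terms have a nonpositive sum. Summing over $k$ gives

$$r_{S^0}+r_{S^1}-2\log f\le\epsilon(r_T-\log f)=-\epsilon\log f.$$

Integrate with respect to $\nu$ and apply Lemma 2.2 (i). $\square$

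### 2.3. A common quantile map

To preserve their ranks, we will have to move normal variables with different means by a single map. The following lemma bounds the resulting error. Let $\rho_{I,\mu}$ be the density of $N(\mu,1)$ truncated to an interval $I$.

**LEMMA 2.3** (Error of a common quantile map). *Let $I=(a,b)$ and $I'=(a',b')$ be subintervals of one cell. Let $M:I\to I'$ be the increasing map that carries $\rho_{I,B}$ to $\rho_{I',B}$. For $|\mu|\le B$, with expectations under $\rho_{I,\mu}$,*

$$E\log\frac{\rho_{I,\mu}}{(\rho_{I',\mu}\circ M)\,M'}\le2E\log\frac{1+M'}{2\sqrt{M'}}. \tag{2.6}$$

PROOF. Consider the Mills ratio

$$\tau_{I,\mu}(t)=\frac{\int_t^b\rho_{I,\mu}}{\rho_{I,\mu}(t)}=\int_0^{b-t}e^{-(t-\mu)v-v^2/2}\,dv,$$

which increases with $\mu$. In a bounded cell, $\tau_{I,B}\le2he^{2hB}\le1/(12B)$. In the last cell $t-B\ge12B$, so again $\tau_{I,B}\le1/(12B)$. The same bound holds for $I'$, and the definition of $M$ gives $\tau_{I,B}M'=\tau_{I',B}\circ M$. With $q=1-\min\{M',1/M'\}\in[0,1)$, it follows that

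$$(B-\mu)\,\tau_{I,\mu}\,|M'-1|\le q/6. \tag{2.7}$$

Put $F(t)=-(B-\mu)\{(M(t)-a')-(t-a)\}$. The ratio $(\rho_{I',\mu}\circ M)M'/\rho_{I,\mu}$ is proportional to $e^F$ and has mean one. Also $E|F|<\infty$, since $\rho_{I,\mu}/\rho_{I,B}$ is bounded. Hence the left side of (2.6) equals

$$\log Ee^F-EF\le E\Psi<\infty,\qquad \Psi:=e^F-1-F.$$

Let $v=|e^F-1|$. Since $\Psi(a+)=0$, Fubini's theorem and (2.7) give

$$E\Psi=E[\tau_{I,\mu}(e^F-1)F']\le E[qv]/6.$$

For either sign of $F$ we have $\Psi\ge v^2/\{2(1+v)\}$. Therefore

$$qv\le\frac{v^2}{2(1+v)}+\frac{q^2(1+v)}2\le\Psi+\frac{q^2}2+\frac{qv}2,$$

that is, $qv\le2\Psi+q^2$. We conclude that $E\Psi\le Eq^2/4$. Finally,

$$2\log\frac{1+M'}{2\sqrt{M'}}=-\log\Big(1-\frac{q^2}{(2-q)^2}\Big)\ge\frac{q^2}4.\qquad\square$$

## 3. Application to a cumulative probit model

### 3.1. The model and setting

Let $c\ge3$. The data $(x^i,y^i)$, $i=1,\dots,n$, are arbitrary, and empty categories are allowed. Under the prior, $\alpha$ is standard normal restricted to $0<\alpha_2<\dots<\alpha_{c-1}$, and independently $\beta\sim N(0,Q^{-1})$ with $Q$ positive definite.

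Put $\alpha_0=-\infty$. The joint posterior $\pi$ of $\theta$ and the latent variables $z$ has density proportional to $e^{-W}$, where

$$W=\tfrac12\big(|\alpha|^2+|z+X\beta|^2+\beta^tQ\beta\big). \tag{3.1}$$

Its domain is the convex set on which $\alpha$ is ordered and $\alpha_{y^i-1}<z^i<\alpha_{y^i}$ for all $i$.

Fix $\beta$, and put $B=B(\beta)=\max\{1,\lceil\max_i|\beta^tx^i|\rceil\}$. The variables $z^i$ with $y^i=1$ are then independent of everything else. We call the remaining latent variables and the cutpoints $\alpha_2,\dots,\alpha_{c-1}$ *particles*, and collect them in $w\in(0,\infty)^N$, where $N\le n+c$. Their conditional law $\pi_\beta$ is $N(\mu,I_N)$ restricted to an order cone. Here $\mu_k=0$ for a cutpoint and $\mu_k=-\beta^tx^i$ for the particle $z^i$.

### 3.2. Construction of the RX-DA procedure

Let $R$ be the vector of ranks of the particles, and let $Y_g=(R,L_g)$. The *cutpoint update* $K_\beta$ is the following kernel on $\alpha$:

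$$\left\{\begin{array}{l}\textbf{simulate } z^i\sim N(-\beta^tx^i,1)\text{ truncated to }(\alpha_{y^i-1},\alpha_{y^i})\text{, for each }i\text{ with }y^i\ge2,\\ \textbf{choose } g\text{ uniformly from }\{0,1\}\text{ and compute }Y_g,\\ \textbf{simulate } w\sim\pi_\beta(\,\cdot\mid Y_g)\text{ and return its cutpoints.}\end{array}\right.$$

Thus $K_\beta=(P_{Y_0}+P_{Y_1})/2$. Given $Y_g$, different cells are independent. The $r$ particles in a cell with endpoints $s<t$, listed by rank, have density proportional to

$$\exp\Big\{-\frac12\sum_{k=1}^r(w_k-\mu_k)^2\Big\}\,1_{\{s<w_1<\dots<w_r<t\}}. \tag{3.2}$$

Section 4 gives an exact sampler for (3.2).

One iteration of the *RX-DA procedure* performs one of the following, each with probability $1/2$:

$$\left\{\begin{array}{ll}\text{(a)}&\textbf{keep }\beta\text{ and apply }K_\beta\text{ to }\alpha\text{ a total of }B(\beta)^2\text{ times;}\\ \text{(b)}&\textbf{keep }\alpha,\ \textbf{simulate }z\text{ given }\theta,\text{ and then }\beta\sim N\big(-(X^tX+Q)^{-1}X^tz,\ (X^tX+Q)^{-1}\big).\end{array}\right.$$

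We denote its kernel by $P$. Step (b) is the DA kernel $P_U$ for $U=(\alpha,z)$. Both steps are positive and reversible with respect to the posterior distribution, and hence so is $P$.

*Remark 1.* Outside a null set, the level sets of $Y_g$ are the orbits of the group of increasing homeomorphisms of $(0,\infty)$ that fix $\Gamma_g$. In this sense $K_\beta$ is a hybrid of two PX-DA procedures with infinite-dimensional groups. The invariance of ranks under monotone maps also underlies the rank likelihood of Pettitt (1982) and Hoff (2007). Here the ranks are only auxiliary variables, and the posterior distribution is unchanged.

### 3.3. Convergence of the cutpoint update

In this subsection $\beta$ is fixed and the reference measure is $\pi_\beta$.

**LEMMA 3.1** (Information in the ranks). *For every regular law $\nu$ of $\alpha$ and $g=0,1$,*

$$\mathrm{KL}_{Y_g}(\tilde\nu)\le\tfrac12\mathrm{KL}_{L_g}(\tilde\nu)+\tfrac12\mathrm{KL}(\tilde\nu).$$

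PROOF. Condition both $\pi_\beta$ and $\tilde\nu$ on a value of $L_g$ of positive probability. By the chain rule, it suffices to prove $\mathrm{KL}_R\le\frac12\mathrm{KL}$ for the conditioned measures.

After conditioning, the reference measure is a normal distribution restricted to an open convex set $D$, and the relative density is a function $f(\alpha)$. Given $\alpha$, under either measure, the $z^i$ are independent with densities $\rho_{I_i(\alpha),\mu^i}$. Here $\mu^i=-\beta^tx^i$, and $I_i(\alpha)$ is the intersection of $(\alpha_{y^i-1},\alpha_{y^i})$ with the interior of the cell of $z^i$.

Apply Lemma 2.2 (ii) to the log-concave marginal of $\alpha$, and let $T$ be the resulting map. Let $M_i$ be the map of Lemma 2.3 from $I_i=I_i(\alpha)$ to $I_i'=I_i(T(\alpha))$. Define

$$\bar T(\alpha,z)=\big(T(\alpha),(M_i(z^i))_i\big),\qquad S=(\mathrm{id}+\bar T)/2.$$

With $\alpha$ listed first, both are triangular maps from $D$ to $D$.

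The set $D$ determines the order of any two particles, except for two latent variables that share a category and a cell. Such variables are moved by the same increasing map. Hence $\bar T$ and $S$ preserve $R$.

Use convexity of the potential in (2.2), and the inequality $(1+J)/2\ge\sqrt J$ for the derivatives $J=\partial_jT_j$. This gives

$$r_S\le\frac12\log f+\frac12r_{\bar T}-\sum_i\log\frac{1+M_i'(z^i)}{2\sqrt{M_i'(z^i)}}.$$

Since $T$ matches the marginals of $\alpha$ exactly, Lemma 2.2 (i) yields

$$r_{\bar T}=\sum_i\log\frac{\rho_{I_i,\mu^i}(z^i)}{\rho_{I_i',\mu^i}(M_i(z^i))\,M_i'(z^i)}.$$

Applying Lemma 2.3 to each $i$, we get $E[r_S\mid\alpha]\le\frac12\log f(\alpha)$. The claim follows from Lemma 2.2 (i). $\square$

**THEOREM 3.1** (Convergence of the cutpoint update). *Under the prior of Subsection 3.1, the following hold for all $n$, $c\ge3$, data and $\beta$, with $B=B(\beta)$.*

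(i) *For every $\nu$, we have $\mathrm{KL}(\nu K_\beta)\le(1-2^{-16}B^{-2})\,\mathrm{KL}(\nu)$. Also $\operatorname{gap}(K_\beta)\ge2^{-16}B^{-2}$.*

(ii) *For every starting point $\alpha$ and $\delta\in(0,1)$, the total variation distance between $K_\beta^m(\alpha,\cdot)$ and $\pi(d\alpha\mid\beta)$ is at most $\delta$ whenever $m\ge CB^2\log((n+c)B/\delta)$.*

PROOF. For regular $\nu$, Lemma 3.1 and Proposition 2.1 give

$$\mathrm{KL}_{Y_0}(\tilde\nu)+\mathrm{KL}_{Y_1}(\tilde\nu)\le(2-\epsilon/2)\,\mathrm{KL}(\nu).$$

Claim (i) follows from Lemma 2.1, (2.1) and convexity of relative entropy, since $\epsilon/4=2^{-16}B^{-2}$.

Every cell meets $(0,14B)$ in an interval of length at least $h$. Thus the configurations with any given feasible ordering and cells occupy volume at least $h^N/N!$ in $(0,14B)^N$. On this set the density of $\pi_\beta$ is at least $\phi(15B)^N$, where $\phi$ is the standard normal density. Each value of $Y_g$ therefore has probability at least $\exp(-CN^2B^2)$.

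Consequently, any law of $Y_g$ has relative entropy at most $CN^2B^2$. So does the law of $\alpha$ after one step, whatever the starting point. Now apply (i) and Pinsker's inequality. $\square$

### 3.4. Convergence of the RX-DA procedure

The reference measure is now $\pi$. Let $\Sigma$ be the posterior covariance matrix of $\beta$, and put

$$\lambda=\lambda_{\max}(XQ^{-1}X^t),\qquad \Lambda=\lambda_{\max}(X\Sigma X^t).$$

We use two known facts. First, multiplying a normal density by a log-concave function does not increase its covariance matrix (Brascamp and Lieb (1976)). In particular $\Lambda\le\lambda$.

Second, let $\kappa_p$ be the smallest constant such that

$$\operatorname{Var}G\le\kappa_p\,E|\Sigma^{1/2}\nabla G|^2 \tag{3.3}$$

for every log-concave law on $\mathbb R^p$ with covariance $\Sigma$ and every locally Lipschitz, square integrable $G$. Klartag (2023) proved $\kappa_p\le C\log(p+1)$. By the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul *et al.* (2026), Theorem 1.1), in fact $\kappa_p\le C$.

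**THEOREM 3.2** (Convergence of the RX-DA procedure). *Under the prior of Subsection 3.1, for all $n$, $c\ge3$, data and initial laws $\nu$,*

$$\mathrm{KL}(\nu P)\le\Big(1-\frac{2^{-19}}{1+\lambda}\Big)\mathrm{KL}(\nu), \tag{3.4}$$

$$\frac{2^{-19}}{1+\kappa_p\Lambda}\le\operatorname{gap}(P)\le\frac1{1+\Lambda}. \tag{3.5}$$

PROOF. Put $\epsilon_0=1/\{2(1+\lambda)\}$. We first show that every law $\omega$ of $(U,\beta)$ satisfies

$$\mathrm{KL}_\beta(\omega)+\mathrm{KL}_U(\omega)\le(2-\epsilon_0)\,\mathrm{KL}(\omega). \tag{3.6}$$

This is the two-block argument of Ascolani *et al.* (2024), included for completeness.

We may take $\omega=f\pi$ regular. Let $T$ be as in Lemma 2.2, and write $T-\mathrm{id}=u=(u_U,u_\beta)$. The domain of $\pi$ is a product of convex sets. Hence $S^0=\mathrm{id}+\epsilon_0(u_U,0)$ and $S^1=\mathrm{id}+\epsilon_0(0,u_\beta)$ are triangular maps of the domain into itself. They preserve $\beta$ and $U$, respectively.

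Put $\|u\|^2=|u_U|^2+u_\beta^t(X^tX+Q)u_\beta$. Since $X^tX\le\frac{\lambda}{1+\lambda}(X^tX+Q)$, the Hessian of (3.1) satisfies

$$u^t\nabla^2W\,u\ge\big(1-\sqrt{\lambda/(1+\lambda)}\big)\|u\|^2\ge\epsilon_0\|u\|^2.$$

Therefore

$$\sum_g(W\circ S^g-W)=\epsilon_0\nabla W^tu+\epsilon_0^2\|u\|^2/2\le\epsilon_0(W\circ T-W).$$

Together with $\log(1-\epsilon_0+\epsilon_0J)\ge\epsilon_0\log J$, this gives $r_{S^0}+r_{S^1}\le(2-\epsilon_0)\log f$. This proves (3.6).

Let $\eta=2^{-17}$, so that $(1-2^{-16}B^{-2})^{B^2}\le1-\eta$ for every $B$. By Theorem 3.1 and the chain rule, step (a) lowers the entropy by at least $\eta\{\mathrm{KL}(\nu)-\mathrm{KL}_\beta(\tilde\nu)\}$. By (2.1), step (b) lowers it by at least $\mathrm{KL}(\nu)-\mathrm{KL}_U(\tilde\nu)$. Convexity and (3.6) now give (3.4).

In the same way, for $f\in L^2$ a function of $\theta$,

$$\langle f,(I-P)f\rangle\ge\frac\eta2\{E\operatorname{Var}(f\mid\beta)+E\operatorname{Var}(f\mid U)\}\ge\frac\eta2(1-\varrho)\operatorname{Var}f.$$

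Here $\varrho$ is the maximal correlation between $\beta$ and $U$. We used that the sum of the two conditional expectations has norm at most $1+\varrho$ on centered functions.

To bound $\varrho$, we argue as for the proximal sampler under a Poincaré inequality (compare Chen *et al.* (2022)). Let $q(U)$ be bounded and put $G(\beta)=E[q\mid\beta]$. By (3.1),

$$v^t\nabla G=-\operatorname{Cov}(q,\,z^tXv\mid\beta),\qquad \operatorname{Var}(z^tXv\mid\beta)\le|Xv|^2.$$

Hence $|\Sigma^{1/2}\nabla G|^2\le\Lambda\operatorname{Var}(q\mid\beta)$. The marginal of $\beta$ is log-concave, so (3.3) gives

$$\operatorname{Var}G\le\kappa_p\Lambda(\operatorname{Var}q-\operatorname{Var}G).$$

Thus $\varrho^2\le\kappa_p\Lambda/(1+\kappa_p\Lambda)$, which proves the lower bound in (3.5).

For $f=v^t\beta$ we have $\langle f,(I-P)f\rangle=\frac12v^t(X^tX+Q)^{-1}v$ and $\operatorname{Var}f=v^t\Sigma v$. Hence $\operatorname{gap}(P)\le1/\{2\lambda_{\max}((X^tX+Q)\Sigma)\}$. This eigenvalue is at least $\Lambda$. It is also at least $1$, since $\Sigma$ dominates the conditional covariance $(X^tX+Q)^{-1}$. The upper bound follows. $\square$

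*Remark 2.* The same test function shows that the upper bound in (3.5) persists if step (a) is replaced by an exact draw from $\pi(d\alpha\mid\beta)$. So no reversible update of the cutpoints alone can improve the gap by more than a universal factor.

We now pass to the asymptotic setting of Kamatani (2014c), but let the number of categories vary.

**COROLLARY 3.1** (Local consistency). *Let $p$ be fixed and $Q=I_p$. Let the $x^i$ be independent draws from a fixed law whose support is compact and spans $\mathbb R^p$. Let $c=c_n\ge3$ be arbitrary, and generate $\theta$ from the prior and the responses from (1.1). Then $1/\operatorname{gap}(P)$ and the posterior mean of $B(\beta)^2$ are bounded in probability. For the stationary RX-DA chain, any $m_n\to\infty$ and any measurable functions $|\psi_n|\le1$, possibly depending on the data,*

$$\frac1{m_n}\sum_{m=0}^{m_n-1}\psi_n(\theta_m)-\int\psi_n\,d\pi\to0\quad\text{in probability.}$$

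PROOF. The pairs $(x^i,1_{\{y^i=1\}})$ follow a binary probit model with parameter $\beta$, and their joint law with $\beta$ does not depend on $c_n$. This model has a $\sqrt n$-consistent estimator $\hat\beta_n$ (Kamatani (2014c), Lemma 3.7 with $c=2$). Integrating over the prior shows that $\sqrt n(\beta-\hat\beta_n)$ is tight.

Therefore, for large $A$ and outside an event of arbitrarily small probability, the posterior puts mass at least $1/2$ on $|\beta-\hat\beta_n|\le A/\sqrt n$. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ (Lovász and Vempala (2007), Lemma 5.5). Applying this to the linear functions of $\beta$ gives $\Sigma\le16A^2I_p/n$. The covariates are bounded, so $\Lambda$ is bounded in probability, and (3.5) applies.

The posterior mean of $B(\beta)^2$ has bounded expectation, because $\beta$ is marginally standard normal. Finally, given the data, the displayed difference has mean square at most $2/\{m_n\operatorname{gap}(P)\}$. $\square$

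## 4. Computational cost

We assign unit cost to arithmetic, comparison and rounding of real numbers, to evaluations of elementary functions, $\Phi$ and $\Phi^{-1}$, and to a uniform random draw. The only nonstandard task is to sample from (3.2). We use rejection from exponential spacings whose rates solve a saddle-point equation, in the spirit of the tilting method of Botev (2017).

**LEMMA 4.1** (Exact sampling in a cell). *If $(s,t)$ is the interior of a cell and $|\mu_k|\le B$, then (3.2) can be sampled exactly in at most $Cr\log(r+1)$ expected operations.*

PROOF. *The rates.* Given a trial value $\zeta_r\in(s,t)$, set $\gamma_{r+1}=1/(t-\zeta_r)$, which is $0$ when $t=\infty$. For $k=r,\dots,1$, set

$$\gamma_k=\gamma_{k+1}+\zeta_k-\mu_k,\qquad \zeta_{k-1}=\zeta_k-1/\gamma_k. \tag{4.1}$$

Call the trial value *admissible* if $\gamma_1,\dots,\gamma_r>0$ and $\zeta_0\ge s$. This can be tested in $O(r)$ operations.

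Write $\zeta=(\zeta_1,\dots,\zeta_r)$ and $\Delta_k=w_k-w_{k-1}$, where $w_0=s$ and $w_{r+1}=t$. The last spacing is omitted when $t=\infty$. By summation by parts, (3.2) is proportional to

$$\exp\Big(-\sum_k\gamma_k\Delta_k\Big)\exp\big(-|w-\zeta|^2/2\big) \tag{4.2}$$

for every admissible trial value.

The strictly concave function $-|w-\mu|^2/2+\sum_k\log\Delta_k$ has an interior maximizer, and this maximizer solves (4.1) with $\zeta_0=s$. Let $\zeta^*$ be its last coordinate. By downward induction, increasing an admissible trial value increases all of $\gamma_1,\dots,\gamma_r$ and $\zeta_0,\dots,\zeta_r$. So the admissible values form the interval $[\zeta^*,t)$.

Put $\ell=t-s$ for a bounded cell and $\ell=1$ otherwise. We use bisection to find an admissible value with

$$0\le\zeta_0-s\le\ell/(r+1). \tag{4.3}$$

To count the steps, let a dot denote the derivative with respect to $\zeta_r$. By (4.1), $\dot\gamma_k=\gamma_{r+1}^2+\sum_{j\ge k}\dot\zeta_j$ and $\dot\zeta_{k-1}=\dot\zeta_k+\dot\gamma_k/\gamma_k^2$. In particular $\dot\zeta_j\le\dot\zeta_k$ for $j\ge k$. Thus, throughout the admissible interval,

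$$\dot\zeta_0\le e^V\Big(1+\sum_{k=1}^r\frac{\gamma_{r+1}^2}{\gamma_k^2}\Big),\qquad V:=\sum_{k=1}^r\frac{r-k+1}{\gamma_k^2}. \tag{4.4}$$

*A bounded cell.* Here $|\gamma_k-\gamma_{k+1}|\le15B$ and $\sum_{k=1}^{r+1}1/\gamma_k=t-\zeta_0\le\ell\le1/(16B)$. Multiplying consecutive ratios shows that $\gamma_j/\gamma_k\le e$ for all $j,k$. Hence $1/\gamma_k\le e\ell/(r+1)$, so $V\le1$ and $\dot\zeta_0\le Cr$. Also $t-\zeta^*\ge\ell/\{e(r+1)\}$. Bisection of $(s,t)$ therefore achieves (4.3) in $O(\log(r+1))$ steps.

Draw $(\xi_1,\dots,\xi_{r+1})$ uniformly from the unit simplex, and propose

$$w_k=s+\ell Z_k/Z,\qquad Z_k=\sum_{j\le k}a_j\xi_j,\quad Z=Z_{r+1},\quad a_j=\frac{r+1}{\ell\gamma_j}.$$

The spacings are then independent exponential variables with rates $\gamma_k$, normalized to have sum $\ell$. Their density is proportional to $(\sum_k\gamma_k\Delta_k)^{-(r+1)}$, and $\sum_k\gamma_k\Delta_k=(r+1)/Z$. By (4.2), we obtain an exact draw by accepting with probability

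$$\exp\big\{-(r+1)(Z^{-1}-1+\log Z)-|w-\zeta|^2/2\big\}\le1. \tag{4.5}$$

By (4.3), the average of the $a_j$ lies in $[1/2,1]$. Hence all $a_j$, and also $Z$, lie in $[1/(2e),e]$. Put $b_k=(\zeta_k-s)/\ell$ for $k\le r$ and $b_{r+1}=1$. Then $|EZ_k-b_k|\le1/(r+1)$, and the Dirichlet covariance formula gives $\operatorname{Var}Z_k\le e^2/(r+2)$. Moreover,

$$Z^{-1}-1+\log Z\le C(Z-1)^2,\qquad |w_k-\zeta_k|\le\ell\,(|Z-1|+|Z_k-b_k|).$$

So the exponent in (4.5) has mean at least $-C$. By Jensen's inequality, the acceptance probability is at least $e^{-C}$.

*The last cell.* Put $v_k=\zeta_k-B\ge12B$ and $H_r=\sum_{j\le r}1/j$. By (4.1), $\gamma_k\ge(r-k+1)v_k$. Since $v_k-v_{k-1}=1/\gamma_k$,

$$V\le\sum_k\frac{v_k-v_{k-1}}{v_k}\le\log\frac{v_r}{v_0},\qquad v_r^2-v_0^2\le\sum_k\frac{2v_k}{\gamma_k}\le2H_r.$$

Thus $e^V\le(1+H_r)^{1/2}$. Each $\gamma_k$ is at least $1$, so $\zeta^*\le s+r$. By (4.4), bisection of $(s,s+r]$ achieves (4.3) in $O(\log(r+1))$ steps.

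Propose independent exponential spacings with rates $\gamma_k$, and accept with probability $\exp(-|w-\zeta|^2/2)$. This is exact by (4.2). Under the proposal, $E|w-\zeta|^2=V+r(\zeta_0-s)^2\le V+1$. The acceptance probability is therefore at least $e^{-1/2}(1+H_r)^{-1/4}$.

In both cases a proposal costs $O(r)$ operations, and the claim follows. $\square$

**THEOREM 4.1** (Cost of the procedure). *Given $X\beta$, one step of $K_\beta$ takes $O((n+c)\log(n+c))$ expected operations, uniformly in the data and the current state. After $X^tX+Q$ has been factorized once, an RX-DA iteration from $(\alpha,\beta)$ takes*

$$O\big(np+p^2+B(\beta)^2(n+c)\log(n+c)\big)$$

*expected operations.*

PROOF. Drawing $z$ costs $O(n)$. Sorting the particles and locating their cells costs $O((n+c)\log(n+c))$. Apply Lemma 4.1 to each occupied cell; empty cells are never visited. Computing $X\beta$ and performing step (b) cost $O(np+p^2)$. $\square$

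In the setting of Corollary 3.1, the stationary chain thus produces an effective draw at expected cost $O_P((n+c_n)\log(n+c_n))$.

## 5. Discussion

The usual DA procedure is slow because each cutpoint is updated while its neighbors stand still. The RX-DA procedure moves all particles of a cell together. The cell width depends on the size of the linear predictors but not on $n$ or $c$, and the second grid lets particles cross the boundaries of the first. What remains of the mixing problem is the factor $1+\Lambda$. It comes from the update of $\beta$ and is already present for binary data, where it is large for highly imbalanced responses (Ascolani and Zanella (2025)).

The results have three limitations.

- They concern the probit link and the ordered standard normal prior for the cutpoints. Proposition 2.1 uses the curvature of the normal log-density in every coordinate, and Lemma 2.3 uses its exponential family structure. We prove nothing for the logit link or for a flat prior.
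- The cost of an iteration grows like $B(\beta)^2$, so it is nearly linear only when the linear predictors are moderate.
- The grid and the constants were chosen to keep the proofs short and are very conservative. We have not studied the numerical performance, and for a few categories a well-tuned Metropolis step may be faster in practice.

Proposition 2.1 holds for an arbitrary order cone, so it may also be useful for other order-restricted models, such as rank likelihoods and Gaussian copulas.

## REFERENCES

- Aitchison, J. and Silvey, S. D. (1957). The generalization of probit analysis to the case of multiple responses, *Biometrika*, **44**, 131–140.
- Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data, *J. Am. Stat. Assoc.*, **88**, 669–679.
- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.
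- Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression, arXiv:2505.14343.
- Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.
- Bogachev, V. I., Kolesnikov, A. V. and Medvedev, K. V. (2005). Triangular transformations of measures, *Sb. Math.*, **196**, 309–335.
- Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting, *J. R. Stat. Soc. Ser. B*, **79**, 125–148.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366–389.
- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling, *Proceedings of the 35th Conference on Learning Theory*.
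- Cowles, M. K. (1996). Accelerating Monte Carlo Markov chain convergence for cumulative-link generalized linear models, *Stat. Comput.*, **6**, 101–111.
- Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation, *Ann. Appl. Stat.*, **1**, 265–283.
- Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data, arXiv:2607.25006.
- Kalaitzis, A. and Silva, R. (2013). Flexible sampling of discrete data correlations without the marginal distributions, *Advances in Neural Information Processing Systems*, **26**, 2517–2525.
- Kamatani, K. (2014a). Local consistency of Markov chain Monte Carlo methods, *Ann. Inst. Statist. Math.*, **66**, 63–74.
- Kamatani, K. (2014b). Local degeneracy of Markov chain Monte Carlo methods, *ESAIM Probab. Stat.*, **18**, 713–725.
- Kamatani, K. (2014c). Asymptotic properties of Monte Carlo strategies for a cumulative link model, *J. Japan Statist. Soc.*, **44**, 1–23.
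- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica*, Paper No. 4.
- Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression, arXiv:2412.07999.
- Liu, J. S. and Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation, *Biometrika*, **87**, 353–369.
- Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation, *J. Am. Stat. Assoc.*, **94**, 1264–1274.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms*, **30**, 307–358.
- McCullagh, P. (1980). Regression models for ordinal data, *J. R. Stat. Soc. Ser. B*, **42**, 109–142.
- Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks, *J. R. Stat. Soc. Ser. B*, **44**, 234–243.
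- Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression, *Ann. Statist.*, **47**, 2320–2347.
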